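# Min–Max Regret of Switching Linear Regression and Prediction to Within a Constant per Segment

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider sequential regression and prediction of individual sequences bounded by $A$ under the square-error loss. The competitor is the best $p$th-order linear filter that may change $k$ times. Kozat and Singer bounded the regret on $n$ samples by about $A^2(p(k+1)+2k)\ln(n/k)$. We replace the data length in their theorem by the loss of the best competitor, without increasing the leading constants. We then determine the min–max regret to within a constant per segment, uniformly in $n$ and $k$. Let the competitor's loss per segment be at most $A^2m$, which always holds for $m=n/(k+1)$. For arbitrary bounded regressors, the min–max regret is $A^2(p(k+1)+2k)\ln m+O(A^2(k+1))$. For linear prediction, where the regressors are past samples, it is $A^2(p(k+1)+2k)(\ln m-\ln\ln m)+O(A^2(k+1))$, even with no penalty on the competitor's coefficients. Each transition therefore costs $2A^2\ln\ln m$ less in prediction than in regression, up to a constant.**

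***Index Terms*—Min–max regret, piecewise linear, prediction, small-loss bound, transition diagram, universal.**

## I. Introduction

This paper studies how closely a sequential algorithm can follow the best piecewise linear filter chosen in hindsight. We work in the competitive framework, which makes no statistical assumption on the data. At time $t$ the algorithm sees a regressor $y_t\in[-A_y,A_y]^p$, outputs $\tilde x_t$, and then observes $x_t\in[-A,A]$. In *regression* the $y_t$ are arbitrary. In *prediction*, $y_t=(x_{t-1},\dots,x_{t-p})^T$, with $x_t=0$ for $t\le0$.

For an interval $I$, write $L_I(w)=\sum_{t\in I}(x_t-w^Ty_t)^2$. A competitor with $k$ transitions divides $\{1,\dots,n\}$ into consecutive segments $I_1,\dots,I_{k+1}$ and uses $w_i\in\mathbb R^p$ on $I_i$. Given a penalty $\delta\ge0$, the best loss and the regret are

$$L_k^*=\min_{\{I_i,w_i\}}\sum_{i=1}^{k+1}\big(L_{I_i}(w_i)+\delta\|w_i\|^2\big),\qquad R_k=\sum_{t=1}^n(x_t-\tilde x_t)^2-L_k^* .$$

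Kozat and Singer [1] combined the static universal regressor of [2]–[4] with the transition diagrams of [5], [6]. For $\delta,\epsilon>0$ and $k\ge1$, their main theorem gives

$$\frac{R_k}{A^2}\le p(k+1)\ln\Big(1+\frac{A_y^2n}{k\delta}\Big)+2\big(k+(k+1)\epsilon\big)\ln\frac nk+O_\epsilon(k+1).\tag{1}$$

Their lower bound matches the first term up to a factor $1-\epsilon$. It contains no term for the unknown transition times.

To state our results, let $3A^2(k+1)\le L\le nA^2$. Let $\mathcal V(n,k,L)$ be the smallest worst-case value of $R_k$ that a sequential algorithm can attain over sequences of length $n$ with $L_k^*\le L$. The choice $L=nA^2$ admits every sequence. Put

$$m=\frac{L}{A^2(k+1)},\qquad \Gamma_k=p(k+1)+2k .$$

We prove that

$$\mathcal V_{\rm reg}(n,k,L)=A^2\big[\Gamma_k\ln m+O(k+1)\big]\qquad(\delta>0),\tag{2}$$

$$\mathcal V_{\rm pred}(n,k,L)=A^2\Big[\Gamma_k\ln\frac m{\ln m}+O(k+1)\Big]\qquad(\delta\ge0).\tag{3}$$

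The implied constants do not depend on $n$, $k$ or $L$. An algorithm that knows none of these three quantities attains the same values with one additional term $4A^2\ln\ln m$, paid once for the whole sequence.

The difference between (2) and (3) has a simple source. For binary data, square-error regret approaches twice the log-loss regret only when conditional means are near zero. In regression, an adversary can arrange this by shrinking the regressors at the right moments. In prediction it must shrink the coefficients instead, to size about $1/\sqrt{\ln m}$. This blurs each transition over about $\ln m$ samples.

Later work has refined the weighting of transition paths [7], [8] and reduced the cost of computing it [9], [10]. Those bounds treat the static algorithm as a black box and add the code length of the path to its regret, so they do not distinguish prediction from regression. The coefficient $\Gamma_k$ is the square-error counterpart of Merhav's first-order result for the log loss [11], and our lower bounds follow the same information-theoretic plan. For tracking a mean in sub-Gaussian noise, a lower bound of order $(k+1)\ln(n/(k+1))$ appears in [12]. The closest precedent for (3) is the value $\ln n-\ln\ln n+o(1)$ that Takimoto and Warmuth [13] found for a single constant competitor. The condition $\delta>0$ in (2) is needed when $p\ge2$, since the regret is otherwise linear in $n$ [14].

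Bounds in terms of the competitor's loss are known for tracking finitely many experts [15]. For smooth losses on bounded domains they are known without sharp constants [16]–[18]. We borrow several tools: a clock driven by accumulated loss [15], [17], abstaining experts [19], the small-loss analysis of gradient descent [20], and reflection of the zeros of a filter [21]. The main new steps are the adaptive choice of regressors in the proof of Theorem 2 and, in the proof of Theorem 3, a negative regret term that pays for rounding the transition times.

Section II treats regression and Section III treats prediction. Each gives an upper bound followed by the matching lower bound.

## II. Switching Linear Regression

In this section the regressors are arbitrary, $\delta>0$, and

$$\gamma=A_y^2/\delta,\qquad \nu=p\ln(e+\gamma p).$$

We use the mixability of the square loss [2]. For a distribution $Q$ on $[-1,1]$, let $\phi(x)=-2\ln\int e^{-(x-c)^2/2}\,Q(dc)$. Then $\tilde x=(\phi(-1)-\phi(1))/4$ lies in $[-1,1]$ and

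$$\int e^{-(x-c)^2/2}\,Q(dc)\le e^{-(x-\tilde x)^2/2}\qquad\text{for all }|x|\le1.\tag{4}$$

In particular, countably many predictors with values in $[-1,1]$ and prior weights $q_i$ can be mixed with excess loss at most $2\ln(1/q_i)$ over the $i$th.

*Theorem 1:* There is a sequential algorithm, independent of $n$, $k$ and $L_k^*$, such that for every sequence and every $k<n$,

$$\frac{R_k}{A^2}\le p(k+1)\ln(1+\gamma\lambda)+2k\ln\lambda+(6p+32)(k+1)+4\ln(3+\log_2\lambda),\tag{5}$$

where $\lambda=L_k^*/(A^2(k+1))+\nu$. It uses $O(p^2t\ln(t+1))$ operations at time $t$. If an upper bound on $\lambda$ is given in advance, an algorithm tuned to it satisfies (5) with that bound in place of $\lambda$ and without the last term.

Since $\lambda\le n/(k+1)+\nu$, the bound (5) implies (1) up to a constant per segment, for fixed $p$ and $\gamma$. Unlike (1), it does not grow with $n$ unless the competitor's loss does.

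*Proof of Theorem 1:* Rescaling $x_t$ and the $w_i$, we take $A=1$.

*Step 1: One segment.* Index an interval $I$ from $t=1$ and fix $\beta>0$. Define

$$P_t=\beta\,\mathrm{Id}+\sum_{s\le t}y_sy_s^T,\qquad S_t=\sum_{s\le t}x_sy_s,\qquad h_t=y_t^TP_t^{-1}y_t,$$

$$F_t=\min_w\big\{L_{[1,t]}(w)+\beta\|w\|^2\big\}.$$

The *ridge predictor* [2]–[4] computes $\hat x_t=y_t^TP_t^{-1}S_{t-1}$ and clips it to $[-1,1]$. Let $H_I$ be its loss on $I$, and let $F$ be the final value of $F_t$.

With $\xi=y_t^TP_{t-1}^{-1}S_{t-1}$, the Sherman–Morrison formula gives $\hat x_t=(1-h_t)\xi$ and $F_t-F_{t-1}=(1-h_t)(x_t-\xi)^2$. Therefore

$$(x_t-\hat x_t)^2-(F_t-F_{t-1})=h_tx_t^2-h_t(1-h_t)\xi^2\le h_t(x_t^2-\hat x_t^2).$$

Clipping cannot increase the loss, so

$$H_I\le F+\sum_{t\in I}h_t(x_t^2-\hat x_t^2).\tag{6}$$

Let $U\subseteq I$, and form $P'_t$ like $P_t$ but from the times in $U$ only. For $t\in U$ we have $h_t\le y_t^T(P'_t)^{-1}y_t\le\ln(\det P'_t/\det P'_{t-1})$. Summing, and bounding the determinant through the trace, gives

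$$\sum_{t\in U}h_t\le p\ln\Big(1+\frac1{p\beta}\sum_{t\in U}\|y_t\|^2\Big).\tag{7}$$

For $0<z<1$, let $U_z=\{t:x_t^2-\hat x_t^2>z\}$. At such times no clipping occurs and $|x_t-\hat x_t|>z/2$. Hence

$$|U_z|\le4H_I/z^2.\tag{8}$$

Now take $\beta=\delta$. By (6)–(8),

$$H_I\le F+\int_0^1\sum_{t\in U_z}h_t\,dz\le F+p\int_0^1\ln\frac{1+4\gamma H_I}{z^2}\,dz=F+p\ln(1+4\gamma H_I)+2p.$$

We have $p\ln(1+4\gamma H_I)\le p\ln(1+8\gamma p)+H_I/2$, which gives the first inequality below. Substituting it back gives the second:

$$H_I\le2F+11\nu,\qquad H_I\le F+p\ln\big(1+\gamma(F+\nu)\big)+6p.\tag{9}$$

*Step 2: A mixture driven by its own loss.* Fix $b\ge1$. The algorithm divides time into *blocks*, closing a block as soon as its own loss in that block reaches $b$. Its loss in any block is then at most $b+4$. If its total loss is $H$, the number of blocks is $N\le1+H/b$.

A *plan* labels each block as ordinary or as a *bridge*. On each maximal run of ordinary blocks, the plan uses a newly started ridge predictor. On a bridge it *abstains*, meaning that it makes no prediction and is charged the algorithm's own loss. Section III will also use bridges that make predictions in $[-1,1]$.

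Under the prior, labels are independent, and block $r$ is a bridge with probability $\alpha_r\le1/2$. The *price* of a bridge is twice the negative logarithm of the probability of its label.

The weight of a plan is its prior probability times $\exp(-\frac12\times\text{its loss so far})$. The algorithm applies (4) to the normalized weights of the plans that are not abstaining. At each step, the total weight of all plans is then multiplied by at most $e^{-(x_t-\tilde x_t)^2/2}$, so it ends at most $e^{-H/2}$.

Let $\pi$ be any labeling of the $N$ blocks that occur, with loss $H_\pi$ and total bridge price $\Pi_\pi$. Comparing its weight with the total, and using $-\ln(1-\alpha_r)\le2\alpha_r$, we get

$$H\le H_\pi+\Pi_\pi+4\sum_{r\le N}\alpha_r.\tag{10}$$

The labeling may be chosen in hindsight. Given the best competitor, *mark* every block that contains the first sample of one of $I_2,\dots,I_{k+1}$. The unmarked blocks form runs $I_i'\subseteq I_i$, one for each segment, some possibly empty.

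*Step 3: Choice of parameters.* Take $b=1$ and $\alpha_r=\max\{1/\mu,(r+1)^{-2}\}$. Suppose that $8\lambda\le\mu<16\lambda$, where $\lambda$ is any number at least $L_k^*/(k+1)+\nu$.

Let the bridges of $\pi$ be the marked blocks, so that $\Pi_\pi\le2k\ln\mu$. By (9) and Jensen's inequality,

$$H_\pi\le L_k^*+(k+1)\big[p\ln(1+\gamma\lambda)+6p\big]+5k,\qquad H_\pi\le16\lambda(k+1).$$

Since $N\le1+H$ and $\mu\ge8$, (10) gives

$$H\le H_\pi+2k\ln\mu+4+4H/\mu .$$

Thus $H\le2(H_\pi+2k\ln\mu+4)$, and so $4H/\mu\le21(k+1)$. Collecting terms proves (5) without its last term.

When $\lambda$ is unknown, we mix the algorithms with $\mu=2^i$, $i\ge3$, using weights $1/((i-1)(i-2))$. This adds at most $4\ln(3+\log_2\lambda)$. The operation count is verified in Section II-A. ∎

We next show that the tuned bound cannot be improved by more than a constant per segment.

*Theorem 2:* There is a constant $C$, depending only on $p$ and $\gamma$, such that for $3A^2(k+1)\le L\le nA^2$,

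$$\big|\mathcal V_{\rm reg}(n,k,L)-A^2\Gamma_k\ln m\big|\le CA^2(k+1).$$

*Proof of Theorem 2:* The upper bound is Theorem 1 tuned to $m+\nu$. For the lower bound, rescale so that $A=A_y=1$ and $\delta=1/\gamma$. The value of $C$ may change from line to line. The zero sequence shows that $\mathcal V_{\rm reg}\ge0$, so we may assume that $m$ is large.

*Step 1: Reduction to estimation.* Let $\ell=\lfloor m/2\rfloor$. The sequence begins with $n-(2k+1)\ell$ samples having $x_t=0$ and $y_t=0$. These are followed by $2k+1$ *periods* of length $\ell$, in which $x_t=\pm1$. The zero competitor shows that $L_k^*\le L$.

Let $\Theta=(w_1,\dots,w_{k+1},J_1,\dots,J_k)$ have independent components. Each $w_i$ is uniform on a cube of side $\Delta$ inside $[-1,1]^p$. Each $J_i$ is uniform on $\{1,\dots,M\}$, where $M\le\ell$. Period $2i-1$ uses $w_i$. The change to $w_{i+1}$ occurs during period $2i$ or at its end, at a time determined by $J_i$ and the past.

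The regressor $y_t$ is a function of $x^{t-1}=(x_1,\dots,x_{t-1})$. Given $\Theta$ and the past, $x_t$ has mean $\theta_t=w_{i(t)}^Ty_t$, where $i(t)$ is the current segment.

Let $\sigma_t^2=\mathrm{Var}(\theta_t\mid x^{t-1})$. Any algorithm has $\mathbb E[(x_t-\tilde x_t)^2-(x_t-\theta_t)^2]\ge\mathbb E\sigma_t^2$. Hence

$$\mathcal V\ge\sum_t\mathbb E\sigma_t^2-C(k+1).\tag{11}$$

Suppose that $|\theta_t|\le a_t\le1/2$, where $a_t$ is a function of $x^{t-1}$. The negative entropy of a $\pm1$ variable with mean $\theta$ has second derivative $1/(1-\theta^2)$. So the divergence between two such variables with means $\theta,\theta'\in[-a,a]$ is at most $(\theta-\theta')^2/(2(1-a^2))$. The chain rule for mutual information now gives

$$2\,\mathcal I(\Theta;x^n)\le\sum_t\mathbb E\,\frac{\sigma_t^2}{1-a_t^2}.\tag{12}$$

Suppose also that there are estimators $\hat w_i$ and integer-valued $\hat J_i$ based on $x^n$, and events $\mathcal E_i$, such that

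$$\mathbb E\|\hat w_i-w_i\|^2\le\frac C\ell,\qquad \Pr(\mathcal E_i^c)\le\frac C\ell,\qquad\mathbb E\big[|\hat J_i-J_i|\,1_{\mathcal E_i}\big]\le C.\tag{13}$$

The Gaussian maximum-entropy bound gives $\mathcal I(w_i;x^n)\ge\frac p2\ln(\ell\Delta^2)-C$. An integer variable with bounded first absolute moment has bounded entropy, so

$$\mathrm{Ent}(J_i\mid\hat J_i)\le\ln2+\mathrm{Ent}\big((\hat J_i-J_i)1_{\mathcal E_i}\big)+\Pr(\mathcal E_i^c)\ln M\le C.$$

By independence, $\mathcal I(\Theta;x^n)$ is at least the sum of the informations about the components. Therefore

$$2\,\mathcal I(\Theta;x^n)\ge p(k+1)\ln(\ell\Delta^2)+2k\ln M-C(k+1).\tag{14}$$

We now take $w_i$ uniform on $(-1)^i[\frac14,\frac12]^p$. Each regressor will be a signed coordinate vector multiplied by some $\rho_t\in[0,1]$, so we may use $a_t=\rho_t/2$. Then $1/(1-a_t^2)\le1+\rho_t^2$. By (11), (12) and (14), it suffices to obtain (13) with $M\ge\ell/C$, together with

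$$\sum_{t\text{ in a period}}\mathbb E[\rho_t^2\sigma_t^2]\le C\qquad\text{for every period.}\tag{15}$$

*Step 2: Odd periods.* Let $\ell'=\lfloor\ell/p\rfloor$. For each coordinate vector $e_j$ in turn, present the regressors $\sqrt{u/\ell'}\,e_j$ for $u=1,\dots,\ell'$. Use zero regressors for the rest of the period.

After $u$ such steps, the least squares estimate of coordinate $j$ has mean square error at most $2\ell'/(u(u+1))$. Taking $u=\ell'$ gives the first part of (13). At a step $u\ge2$,

$$\mathbb E[\rho_t^2\sigma_t^2]\le\Big(\frac u{\ell'}\Big)^2\frac{2\ell'}{u(u-1)}\le\frac4{\ell'} .$$

The bound $4/\ell'$ is trivial for $u=1$. So (15) holds in odd periods.

*Step 3: Even periods.* In period $2i$, use $y_t=(-1)^{i+1}\rho_te_1$. Then $\theta_t\le-\rho_t/4$ under $w_i$, and $\theta_t\ge\rho_t/4$ under $w_{i+1}$.

The period consists of successive *trials*, each with stages $s=1,\dots,\lceil\ln\ell\rceil$. Stage $s$ has $64s^5$ samples with $\rho_t=s^{-2}$, and it is passed if their sum is positive. A trial ends at its first failed stage, and it succeeds if it passes every stage. After a success, $\rho_t=0$ for the rest of the period. In all cases the period is cut off after $\ell$ samples.

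The parameter changes at the start of trial $J_i$. If that trial never starts, it changes at the end of the period. Let $\mathcal E_i$ be the event that trial $J_i$ starts, and let $\hat J_i$ be the index of the last trial started.

Condition on $\Theta$, and ignore the cutoff for the moment. By Hoeffding's inequality, stage $s$ is passed under $w_i$, or failed under $w_{i+1}$, with probability at most $e^{-2s}$. This has three consequences.

- Under $w_i$, trial lengths are independent, with mean and variance at most an absolute constant $C_0\ge1$.
- Under $w_i$, a trial succeeds with probability at most $\ell^{-2}$.
- Under $w_{i+1}$, a trial fails with probability at most $\sum_se^{-2s}<1/2$.

Take $M=\lfloor\ell/(2C_0)\rfloor$. The event $\mathcal E_i^c$ requires that one of the first $J_i-1$ trials succeeds, or that their total length reaches $\ell$. By the union bound and Chebyshev's inequality,

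$$\Pr(\mathcal E_i^c)\le M\ell^{-2}+4MC_0\ell^{-2}\le3/\ell .$$

The expected number of trials started under $w_{i+1}$ is at most $2$. This completes the proof of (13).

The estimate $\hat w_i$ is known before period $2i$ begins, and the first coordinates of $w_i$ and $w_{i+1}$ differ by at most $1$. Bounding $\sigma_t^2$ by the conditional mean square error of $\hat w_i^Ty_t$, we find

$$\sum_t\mathbb E[\rho_t^2\sigma_t^2]\le2\ell\,\mathbb E\|\hat w_i-w_i\|^2+2\,\mathbb E\sum_{t:\,i(t)=i+1}\rho_t^4\le C+4\sum_{s\ge1}64s^{-3},$$

where $t$ ranges over the period. This proves (15). ∎

### A. Algorithmic Description

The mixture over plans is computed on a transition diagram whose time axis counts blocks. There is one ridge state for each possible starting block, and there is one bridge state.

At the start of block $r$, let $Z$ be the total weight and $Z_{\rm br}$ the bridge weight, with $Z=Z_{\rm br}=1$ initially. The algorithm does the following.

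1. It multiplies every existing ridge weight by $1-\alpha_r$.
2. It creates a new ridge state with weight $(1-\alpha_r)Z_{\rm br}$.
3. It resets the bridge weight to $\alpha_rZ$.

Within the block, it predicts by applying (4) to the ridge states. It then multiplies each weight by $e^{-\text{loss}/2}$, using its own loss for the bridge state.

With rank-one updates, a sample costs $O(p^2N)$ operations, where $N\le t$ is the number of blocks so far. All copies with $\mu\ge(t+1)^2$ behave identically through time $t$. Only $O(\ln(t+1))$ distinct copies are therefore needed.

## III. Switching Linear Prediction

In this section $y_t=(x_{t-1},\dots,x_{t-p})^T$. The adversary of Theorem 2 is no longer available, and the regret can be reduced both for the coefficients and for the transitions.

*Theorem 3:* For each $p$ there is a constant $C$ with the following property. For every $\mu\ge3$ there is a sequential predictor, depending only on $p$, $A$ and $\mu$, such that for every sequence, every $k<n$ and every $\delta\ge0$,

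$$R_k\le A^2\Big[\Gamma_k\ln\frac\mu{\ln\mu}+C(k+1)\Big]+\frac{CL_k^*}\mu.\tag{16}$$

It uses $O(p^2(t+\ln\mu))$ operations at time $t$ once $\mu$ exceeds a constant depending on $p$. Moreover, a single predictor depending only on $p$ and $A$ achieves

$$\frac{R_k}{A^2}\le\Gamma_k\ln\frac\lambda{\ln\lambda}+C(k+1)+4\ln\ln\lambda,\qquad\lambda=3+\frac{L_k^*}{A^2(k+1)}.\tag{17}$$

The predictor uses blocks whose loss is of order $\ln\mu$. This lowers the price of each transition by about $2\ln\ln\mu$. Crossing a block that contains a change from $w$ to $w'$ costs an additional amount of order $1+(\|w\|^2+\|w'\|^2)\ln\mu$. The main part of the proof shows that the two adjacent segments repay this cost, up to a constant, on every sequence.

*Proof of Theorem 3:* Take $A=1$. Since $L_k^*$ is nondecreasing in $\delta$, it suffices to prove (16) for $\delta=0$. Constants $C$ depend only on $p$. Set

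$$W=2^p,\quad c=\frac1{8p(p+1)W^4},\quad\Lambda=\ln\mu,\quad\beta=\frac{c\Lambda}8,\quad b=\frac\beta{68p},\quad\alpha=\frac b\mu,\quad\varepsilon=\frac{4p}\mu .$$

Note that $4\beta W^2\le\Lambda$. We may assume that $\mu$ exceeds a constant $\mu_0(p)$, since smaller $\mu$ can use the predictor for $\mu_0$. In particular, we assume

$$b\ge1,\qquad\beta+p\le\mu^{1/4},\qquad\varepsilon\le\tfrac12,\qquad b+6\le2\ln(1/\alpha).$$

We use the mixture of Section II with ridge parameter $\beta$, block threshold $b$, and $\alpha_r=\alpha$. A bridge now has a type $j\ge0$, with prior probability $\alpha2^{-j-1}$. Type $0$ abstains.

A bridge of type $j\ge1$ runs projected gradient descent on the losses $f_t(v)=(x_t-v^Ty_t)^2$. It starts at $0$, uses step size $\eta=1/(4pb)$, projects onto the ball $\|v\|^2\le j/b$, and clips its predictions. Only types $j\le1+\Lambda$ are needed below. Discarding the others preserves (10) and gives the stated operation count.

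*Step 1: Reflecting zeros.* Let $a(z)=\sum_{j=0}^pa_jz^j$ be a nonzero real polynomial, and write $(a*x)_t=\sum_ja_jx_{t-j}$. Factor it into at most $p$ linear factors as

$$a(z)=g\prod_i(1-\omega_iz)\prod_j(z-\zeta_j),\qquad|\omega_i|\le1,\quad|\zeta_j|<1 .$$

Then $|g|\ge|a_0|$ and $|g|\ge2^{-p}\|a\|$, where $\|a\|$ is the Euclidean norm of the coefficients.

In $a/g$, replace the factors $z-\zeta$ one at a time by $1-\bar\zeta z$. Let $s$ be the sequence $x$ filtered by the other factors, so that $|s_t|\le2^p$. The identity

$$|s_t-\bar\zeta s_{t-1}|^2-|s_{t-1}-\zeta s_t|^2=(1-|\zeta|^2)\big(|s_t|^2-|s_{t-1}|^2\big)$$

telescopes. So each replacement raises the output energy on any interval by at most $4^p$.

The final polynomial is real and has the form $1-\sum_{j=1}^pv_jz^j$ with $\|v\|\le W$. It satisfies

$$L_I(v)\le|g|^{-2}\sum_{t\in I}(a*x)_t^2+p4^p .$$

We apply this twice. First, take $a=1-\sum_jw_jz^j$, where the $w_j$ are the coordinates of a vector $w$. This shows that, at a cost of $C$ per segment, we may assume every vector of the competitor has norm at most $W$. Second, take $a=\sum_jw_jz^j$. This shows that for $\|w\|\le W$,

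$$\|w\|^2\min_{\|v\|\le W}L_I(v)\le W^2\sum_{t\in I}(w^Ty_t)^2+C.\tag{18}$$

*Step 2: A negative term in the regret.* Fix $w$ with $\|w\|\le W$, and run the ridge predictor on an interval $I$ indexed from $1$. Put $T_t=\beta+\sum_{s\le t}\|y_s\|^2$, and call $t$ *early* if $T_t\le\sqrt\mu$. By (7),

$$\sum_{t\text{ early}}h_t\le p\ln(\sqrt\mu/\beta)\le p\Lambda/2.\tag{19}$$

Define

$$B=\sum_{t\text{ early}}h_t(1-x_t^2+\hat x_t^2)\ge0 .$$

Let $U_z'$ be the union of $U_z$ with the early times. The sum in (6) is at most $-B+\int_0^1\sum_{t\in U_z'}h_t\,dz$. By (7) and (8), the integral is at most

$$p\ln\frac{\sqrt\mu+4H_I}\beta+2p\le p\ln\frac\mu\beta+\varepsilon H_I+2p .$$

Hence

$$(1-\varepsilon)H_I\le L_I(w)+\beta\|w\|^2+p\ln(\mu/\beta)+2p-B.\tag{20}$$

The suboptimality of $w$ on a prefix is

$$D_t=L_{[1,t]}(w)+\beta\|w\|^2-F_t=(S_t-P_tw)^TP_t^{-1}(S_t-P_tw).$$

Suppose that $D_t\le(p+3)\Lambda$ for every early $t$, and that $I$ contains a time that is not early. We claim that

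$$B\ge2\beta\|w\|^2-C.\tag{21}$$

Fix an early time $\tau$, and put $u_t=w^Ty_t$. In (22)–(25), all sums are over $t\le\tau$.

First, the bound on $D_\tau$ gives $L_{[1,\tau]}(w)\le\min_{\|v\|\le W}L_{[1,\tau]}(v)+C\Lambda$. By (18),

$$\|w\|^2L_{[1,\tau]}(w)\le W^2\sum u_t^2+C\Lambda .$$

Also $\sum x_t^2\le2L_{[1,\tau]}(w)+2\sum u_t^2$ and $T_\tau\le\beta+p^2+p\sum x_t^2$. Together these give

$$\|w\|^2T_\tau\le4pW^2\sum u_t^2+C\Lambda.\tag{22}$$

Second, decompose

$$u_t^2=u_t^2(1-x_t^2)+u_t^2x_t^2(1-x_{t-1}^2)+u_t^2x_t^2x_{t-1}^2 .$$

The first term is at most $W^2\|y_t\|^2(1-x_t^2)$. The third is at most $\|y_t\|^2u_t^2$, because $x_{t-1}^2\le\|y_t\|^2$. The second is at most

$$pW^2x_t^2(1-x_{t-1}^2)=pW^2\big[x_{t-1}^2(1-x_t^2)+x_t^2-x_{t-1}^2\big].$$

The differences $x_t^2-x_{t-1}^2$ telescope, so

$$\sum u_t^2\le(p+1)W^2\sum\|y_t\|^2(1-x_t^2+u_t^2)+pW^2.\tag{23}$$

Third, $\hat x_t-u_t=y_t^TP_t^{-1}(S_t-P_tw)-h_tx_t$. The Cauchy–Schwarz inequality and (19) give

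$$\sum(\hat x_t-u_t)^2\le2\sum h_t(D_t+1)\le C\Lambda^2.\tag{24}$$

Put $q_t=\|y_t\|^2(1-x_t^2+\hat x_t^2)\ge0$. Combining (22)–(24) with $u_t^2\le2\hat x_t^2+2(\hat x_t-u_t)^2$, we obtain

$$\sum q_t\ge c\|w\|^2T_\tau-C\Lambda^2.\tag{25}$$

For $z\in[\mu^{1/4},\mu^{1/2}]$, the last time $\tau$ with $T_\tau\le z$ is early. It satisfies $T_\tau>z-p$, because $I$ continues beyond the early times. Moreover, $P_t\preceq T_t\,\mathrm{Id}$ gives $h_t\ge\|y_t\|^2/T_t$. Therefore

$$B\ge\sum_{t\text{ early}}\frac{q_t}{T_t}\ge\int_{\mu^{1/4}}^{\mu^{1/2}}\frac1{z^2}\sum_{t:\,T_t\le z}q_t\,dz\ge\frac{c\Lambda}4\|w\|^2-C\Lambda^2\mu^{-1/4}.$$

Since $c\Lambda/4=2\beta$, this proves (21).

*Step 3: Every segment yields a saving.* For any part of a plan, define its *cost* as $1-\varepsilon$ times its loss, plus the prices of its bridges. We show that every run $I$ of whole blocks, and every $w$ with $\|w\|\le W$, admit a labeling of $I$ with

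$$\text{cost}\le L_I(w)+p\ln(\mu/\beta)-\beta\|w\|^2+C.\tag{26}$$

*Case 1: Every time in $I$ is early, or $I$ is empty.* Use no bridge. By (6) and (19),

$$H_I\le L_I(w)+\beta\|w\|^2+p\ln(\mu/\beta)-p\Lambda/2 .$$

Since $2\beta W^2\le\Lambda/2$, (26) follows.

*Case 2: The hypotheses of (21) hold.* Use no bridge, and combine (20) with (21).

*Case 3: Some early $t$ has $D_t>(p+3)\Lambda$.* Make the block containing $t$ a bridge of type $0$. The loss before that block is at most the loss of the ridge predictor through time $t$. By (6) and (19), this is at most

$$F_t+p\Lambda/2\le L_{[1,t]}(w)+\beta W^2-3\Lambda .$$

The bridge costs at most $b+4+2\ln(2/\alpha)\le b+2\Lambda+6$. On the rest of $I$, apply (20) to the restarted predictor and drop its term $-B$. The total cost is at most

$$L_I(w)+p\ln(\mu/\beta)+2\beta W^2+b-\Lambda+C .$$

Since $3\beta W^2+b\le\Lambda$, (26) follows. The three cases are exhaustive.

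*Step 4: Crossing the transitions.* Consider a marked block with exactly one transition, from $w$ to $w'$. Let $L_c$ be the competitor's loss on that block. We show that some bridge has

$$\text{cost}\le L_c+2\ln(1/\alpha)+\tfrac\beta2\big(\|w\|^2+\|w'\|^2\big)+C.\tag{27}$$

If $L_c\ge b+4$, type $0$ suffices. Otherwise take $j=1+\lfloor b(\|w\|^2+\|w'\|^2)\rfloor\le1+\Lambda$, so that both vectors lie in the ball of type $j$.

We have $\|\nabla f_t\|^2\le4pf_t$. So for any $u$ in the ball, the iterates $v_t$ satisfy

$$f_t(v_t)-f_t(u)\le\frac{\|v_t-u\|^2-\|v_{t+1}-u\|^2}{2\eta}+2p\eta f_t(v_t).$$

Sum this with $u=w$ before the transition and $u=w'$ after it. The squared diameter of the ball is $4j/b$, so the total $G=\sum_tf_t(v_t)$ satisfies $G\le L_c+16pj+G/(2b)$. Hence

$$G\le(1+1/b)(L_c+16pj)\le L_c+32pj+5 .$$

The price of the bridge is at most $2\ln(1/\alpha)+2j+2$. Since $34pb=\beta/2$, (27) follows.

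A marked block with two or more transitions receives type $0$. Its cost is at most $b+4+2\ln(2/\alpha)\le4\ln(1/\alpha)$, which is at most $2\ln(1/\alpha)$ per transition.

*Step 5: Summation.* Apply (26) to each pair $(I_i',w_i)$, and label the marked blocks as in Step 4. Each $w_i$ occurs in at most two instances of (27). Its positive terms there are canceled by the term $-\beta\|w_i\|^2$ in (26). Since $\beta$ and $b$ are constant multiples of $\Lambda$, the resulting plan satisfies

$$(1-\varepsilon)H_\pi+\Pi_\pi\le X:=L_k^*+\Gamma_k\ln(\mu/\Lambda)+C(k+1).$$

By (10) and $N\le1+H/b$, we have $H\le H_\pi+\Pi_\pi+2+4H/\mu$. Thus $(1-\varepsilon)(1-4/\mu)H\le X+2$, and so $H\le(1+C/\mu)(X+2)$. Since $\Lambda/\mu\le1$, this gives (16).

For (17), mix the predictors with $\mu=2^i$, $i\ge2$, using weights $1/(i(i-1))$. The predictor with $\lambda\le\mu<2\lambda$ gives the bound, at a mixing cost of at most $4\ln\ln\lambda+C$. ∎

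The mixture behind (17) is countable. Given any upper bound $\bar n$ on the data length, $O(\ln\bar n)$ copies suffice, and (17) is unchanged.

We now give the matching lower bound.

*Theorem 4:* For every $\delta\ge0$ there is a constant $C$, depending only on $p$ and $\delta/A^2$, such that for $3A^2(k+1)\le L\le nA^2$,

$$\Big|\mathcal V_{\rm pred}(n,k,L)-A^2\Gamma_k\ln\frac m{\ln m}\Big|\le CA^2(k+1).$$

*Proof of Theorem 4:* The upper bound is (16) with $\mu=m$. For the lower bound, take $A=1$ and $m$ large, and use Step 1 of the proof of Theorem 2. Set

$$\Delta=(\ln m)^{-1/2},\qquad d=\lceil\ln m\rceil,\qquad M=\lfloor\ell/d\rfloor .$$

Draw $w_i$ uniformly from $(-1)^i\big([p\Delta,(p+1)\Delta]\times[0,\Delta]^{p-1}\big)$. The change to $w_{i+1}$ occurs after the first $J_id$ samples of period $2i$. Then $|\theta_t|\le a:=2p\Delta$, and $pa\le1/4$ for large $m$. We verify (13), conditioning throughout on $\Theta$.

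Consider the last $\ell'=\ell-p$ samples of period $2i-1$, where $y_t\in\{\pm1\}^p$. The matrix $\Sigma=\sum y_ty_t^T$ has diagonal entries $\ell'$. For $r<s$, its $(r,s)$ entry is

$$\sum_t\theta_{t-r}x_{t-s}+\sum_t(x_{t-r}-\theta_{t-r})x_{t-s}.$$

The first sum has magnitude at most $a\ell'$. The second is a sum of martingale differences and has variance at most $\ell'$. By Chebyshev's inequality and Gershgorin's theorem, $\Sigma\succeq(\ell'/2)\,\mathrm{Id}$ with probability at least $1-C/\ell$.

On that event let $\hat w_i=\Sigma^{-1}\sum x_ty_t$, and otherwise let $\hat w_i=0$. Since $\mathbb E\|\sum(x_t-\theta_t)y_t\|^2\le p\ell'$, we get $\mathbb E\|\hat w_i-w_i\|^2\le C/\ell$.

In period $2i$, put $z_t=(-1)^ix_tx_{t-1}\in\{\pm1\}$. Its conditional mean is at least $\Delta$ before the change and at most $-\Delta$ after it. Let $\hat J_i$ be the $j\in\{1,\dots,M\}$ that maximizes the sum of $z_t$ over the first $jd$ samples of the period.

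If $\hat J_i=J_i\pm u$, then the sum over the $ud$ samples between the two positions is zero or has the wrong sign. By the Azuma–Hoeffding inequality, each of these two events has probability at most $e^{-ud\Delta^2/2}\le e^{-u/2}$. So $\mathbb E|\hat J_i-J_i|\le C$, and (13) holds with $\mathcal E_i$ the sure event.

Finally, (11), (12) and (14) give

$$\mathcal V_{\rm pred}\ge\Big(1-\frac{4p^2}{\ln m}\Big)\Big(\Gamma_k\ln\frac m{\ln m}-C(k+1)\Big)-C(k+1)\ge\Gamma_k\ln\frac m{\ln m}-C'(k+1).$$

This is the claimed lower bound. ∎

## IV. Conclusion

We showed that the regret of switching linear regression is governed by the competitor's loss per segment rather than by the data length. We also determined the min–max regret of both regression and prediction to within a constant per segment. Up to constants, each coefficient costs $A^2\ln m$ in regression and each transition costs $2A^2\ln m$. In prediction, $m$ is replaced by $m/\ln m$ in both terms.

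The min–max results are for fixed order, and our constant in Theorem 3 grows rapidly with $p$. We have not shown that the single $\ln\ln m$ term paid by the untuned algorithms is necessary.

## References

[1] S. S. Kozat and A. C. Singer, "Universal switching linear least squares prediction," *IEEE Trans. Signal Process.*, vol. 56, no. 1, 2008.

[2] V. Vovk, "Competitive on-line statistics," *Int. Statist. Rev.*, vol. 69, no. 2, 2001.

[3] K. S. Azoury and M. K. Warmuth, "Relative loss bounds for on-line density estimation with the exponential family of distributions," *Mach. Learn.*, vol. 43, no. 3, 2001.

[4] A. C. Singer, S. S. Kozat, and M. Feder, "Universal linear least squares prediction: Upper and lower bounds," *IEEE Trans. Inf. Theory*, vol. 48, no. 8, 2002.

[5] F. M. J. Willems, "Coding for a binary independent piecewise-identically-distributed source," *IEEE Trans. Inf. Theory*, vol. 42, no. 6, 1996.

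[6] G. I. Shamir and N. Merhav, "Low-complexity sequential lossless coding for piecewise-stationary memoryless sources," *IEEE Trans. Inf. Theory*, vol. 45, no. 5, 1999.

[7] W. M. Koolen and S. de Rooij, "Universal codes from switching strategies," *IEEE Trans. Inf. Theory*, vol. 59, no. 11, 2013.

[8] D. Adamskiy, W. M. Koolen, A. Chernov, and V. Vovk, "A closer look at adaptive regret," *J. Mach. Learn. Res.*, vol. 17, 2016.

[9] E. Hazan and C. Seshadhri, "Efficient learning algorithms for changing environments," in *Proc. ICML*, 2009.

[10] A. György, T. Linder, and G. Lugosi, "Efficient tracking of large classes of experts," *IEEE Trans. Inf. Theory*, vol. 58, no. 11, 2012.

[11] N. Merhav, "On the minimum description length principle for sources with piecewise constant parameters," *IEEE Trans. Inf. Theory*, vol. 39, no. 6, 1993.

[12] T. Gafni, G. Iyengar, and A. Zeevi, "The cost of learning under multiple change points," arXiv:2602.11406, 2026.

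[13] E. Takimoto and M. K. Warmuth, "The minimax strategy for Gaussian density estimation," in *Proc. COLT*, 2000.

[14] F. Chen, J. Qian, A. Rakhlin, and N. Zhivotovskiy, "Self-normalized martingales and uniform regret bounds for linear regression," arXiv:2605.01628, 2026.

[15] M. Herbster and M. K. Warmuth, "Tracking the best expert," *Mach. Learn.*, vol. 32, no. 2, 1998.

[16] F. Orabona, N. Cesa-Bianchi, and C. Gentile, "Beyond logarithmic bounds in online learning," in *Proc. AISTATS*, 2012.

[17] L. Zhang, T.-Y. Liu, and Z.-H. Zhou, "Adaptive regret of convex and smooth functions," in *Proc. ICML*, 2019.

[18] W. Yang *et al.*, "Small-loss adaptive regret for online convex optimization," in *Proc. ICML*, 2024.

[19] Y. Freund, R. E. Schapire, Y. Singer, and M. K. Warmuth, "Using and combining predictors that specialize," in *Proc. STOC*, 1997.

[20] N. Cesa-Bianchi, P. M. Long, and M. K. Warmuth, "Worst-case quadratic loss bounds for prediction using linear functions and gradient descent," *IEEE Trans. Neural Netw.*, vol. 7, no. 3, 1996.

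[21] J. Makhoul, "Linear prediction: A tutorial review," *Proc. IEEE*, vol. 63, no. 4, 1975.
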